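\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Convergence of PALM on Hadamard Manifolds\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We revisit the convergence theorem of Zhang, Shi, Sun and Cheng for proximal alternating linearized minimization on Hadamard manifolds. It states that, under Lipschitz conditions on the coupling term, step parameters bounded above and away from zero, and the Kurdyka--{\L}ojasiewicz property, every bounded sequence of iterates has finite length and converges to a critical point. We give a short, self-contained proof under the same hypotheses. The algorithm enters through one inequality between function values and distances, which compares a full sweep with a proximal step on the whole objective. The proof needs no first-order conditions for the algorithm's subproblems, no estimate on the differential of the exponential map, no closedness of the subdifferential, and no uniformized Kurdyka--{\L}ojasiewicz inequality. It also allows errors in the subproblem values of up to a small multiple of the squared step.
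\end{abstract}

\begin{IEEEkeywords}
Proximal alternating linearized minimization, Hadamard manifold, nonsmooth optimization, Kurdyka--{\L}ojasiewicz property, finite length.
\end{IEEEkeywords}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}
\IEEEPARstart{T}{he} subject of this paper is the minimization of
\begin{equation}\label{eq:problem}
\Psi(x,y):=f(x)+g(y)+h(x,y)
\end{equation}
over a product $\M=\M_1\times\M_2$ of Hadamard manifolds. Here $f$ and $g$ are proper and lower semicontinuous, $h$ is continuously differentiable, and no convexity is assumed. Motivated by regression with grossly corrupted manifold-valued responses, Zhang, Shi, Sun and Cheng~\cite{ZSSC} adapted proximal alternating linearized minimization (PALM)~\cite{BST} to this setting, under the name PALMR. Their main theorem says that a bounded PALMR sequence has finite length and converges to a critical point. Its hypotheses, recalled in Assumption~\ref{as:main}, are lower bounds on the functions, Lipschitz conditions on $h$ with controlled constants, and the Kurdyka--{\L}ojasiewicz (K-L) property.

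The usual proof of such a theorem constructs a small subgradient at each iterate. On a curved manifold this means differentiating the subproblems and controlling the differential of the exponential map. Our idea is to use only the \emph{values} of the subproblems. We show that bounded iterates $z^k=(x^k,y^k)$ satisfy, for some $a,b>0$,
\begin{equation}\tag{$\star$}\label{eq:star}
\Psi(z^{k+1})+a\,d^2(z^k,z^{k+1})\le \Psi(z)+b\,d^2(z^k,z)
\end{equation}
for all $z$ in a compact neighborhood of the sequence. After this the algorithm plays no further part. The choice $z=z^k$ gives descent, a passage to the limit gives criticality, and choosing for $z$ a proximal point of $z^k$ gives finite length through the K-L inequality.

The paper makes three contributions. First, we derive Eq.~\eqref{eq:star} from Taylor's estimate and the mean value inequality. Second, we show that for a K-L function it implies convergence, with no convexity or continuity assumption. These two steps prove the theorem of~\cite{ZSSC} at full strength. Third, we note that the same proof covers certain inexact steps for which the usual subgradient bound is false.

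\subsection{Related work}
The standard scheme, due to Attouch, Bolte and Svaiter~\cite{ABS} and applied to PALM by Bolte, Sabach and Teboulle~\cite{BST}, checks three conditions separately: sufficient decrease, a subgradient bound at the iterates, and continuity of the values along a subsequence. An abstract Riemannian version is given in~\cite{BCO}. The analyses of Riemannian proximal gradient methods in~\cite{HW} and, recently, \cite{HXQYZ} follow this pattern and add estimates on retractions and vector transports. The outline in the main text of~\cite{ZSSC} follows it too. The detailed proof of~\cite{ZSSC} is in a supplementary file that we have not seen, so our comparisons refer to that outline and to the works just cited.

Several ideas used below come from earlier work. For a single block, inequalities like Eq.~\eqref{eq:star} are familiar from proximal gradient methods~\cite{Nes}. Drusvyatskiy, Ioffe and Lewis~\cite{DIL} show that minimizing a Taylor-like model yields an almost stationary point \emph{near} the iterate, and Davis and Drusvyatskiy~\cite{DD} use the proximal point in that role. Bolte and Pauwels~\cite{BP} and, in metric spaces, Lewis and Tian~\cite{LT} analyze majorization-minimization through the K-L property of an auxiliary value function. Our last step is a compact form of the classical argument that traps a sequence near one cluster point~\cite{AMA,ABS}.

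Two recent Euclidean papers are closest to our length estimate. Yang~\cite{Yang} treats randomized block updates by applying the K-L inequality at a virtual proximal-linearized point. The modified desingularizing function $2\phi(r/2)+\sqrt r$ and the accompanying case distinction, which we use with other constants, appear there. That proof assumes continuity of the objective on its domain, and uses the first-order conditions of the block subproblems. Xu, Li and Pong~\cite{XLP} replace subgradients at the iterates by approximate subgradients and pass to nearby points, for weakly convex objectives. Both papers use the uniformized K-L inequality. What we add is the reduction of an alternating sweep to Eq.~\eqref{eq:star}, and the derivation of the entire conclusion from that inequality.

\section{Background}\label{sec:bg}
Subsections~\ref{ss:geo} and~\ref{ss:nonsmooth} fix notation and prove the two calculus facts that we need. Subsection~\ref{ss:kl} recalls the K-L property.

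\subsection{Riemannian manifolds}\label{ss:geo}
A Hadamard manifold is a finite-dimensional Riemannian manifold that is complete, simply connected and of nonpositive sectional curvature. A product of two of them is again one, and squared distances add. By the Hopf--Rinow and Cartan--Hadamard theorems~\cite{doC}, closed bounded sets are compact, each $\Exp_p$ is a diffeomorphism, and $d(p,q)=\|\Exp_p^{-1}q\|$. We write $d$ for the distance on any of our manifolds, and $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$.

A $C^1$ function $\sigma$ has \emph{$L$-Lipschitz gradient} if its gradient $\partial\sigma$ satisfies $\|\partial\sigma(q)-P_{pq}\partial\sigma(p)\|\le L\,d(p,q)$ for all $p,q$. It then obeys Taylor's estimate
\begin{equation}\label{eq:taylor}
\big|\sigma(q)-\sigma(p)-\langle \Exp_p^{-1}q,\partial\sigma(p)\rangle\big|\le \tfrac L2 d^2(p,q).
\end{equation}
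Indeed, let $\gamma:[0,1]\to\M$ be the geodesic from $p$ to $q$. The quantity inside the absolute value equals
\[
\int_0^1\big\langle\gamma'(t),\,\partial\sigma(\gamma(t))-P_{p\gamma(t)}\partial\sigma(p)\big\rangle\,dt,
\]
and the integrand has modulus at most $Lt\,d^2(p,q)$.

\subsection{Nonsmooth analysis on Riemannian manifolds}\label{ss:nonsmooth}
Let $\sigma:\M\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (PLS), and let $p\in\dom\sigma:=\{\sigma<+\infty\}$.

\begin{definition}\label{def:sub}
The Fr\'echet subdifferential $\hat\partial\sigma(p)$ consists of the $v\in T_p\M$ such that, as $q\to p$,
\[
\sigma(q)\ge\sigma(p)+\langle v,\Exp_p^{-1}q\rangle+o(d(p,q)).
\]
The limiting subdifferential $\partial\sigma(p)$ consists of the limits of $P_{p^jp}v^j$, where $v^j\in\hat\partial\sigma(p^j)$, $p^j\to p$ and $\sigma(p^j)\to\sigma(p)$. The point $p$ is \emph{critical} if $0\in\partial\sigma(p)$.
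\end{definition}

About $\partial\sigma$ we use only that it contains $\hat\partial\sigma$, as constant sequences show.

\begin{lemma}[Fermat's rule]\label{lem:fermat}
Let $c>0$ and $p\in\M$. If $w\in\dom\sigma$ is a local minimizer of $\sigma+c\,d^2(p,\cdot)$, then $\hat\partial\sigma(w)$ contains a vector of norm at most $2c\,d(p,w)$.
\end{lemma}
\begin{proof}
The function $Q=d^2(p,\cdot)=\|\Exp_p^{-1}(\cdot)\|^2$ is smooth, so $-c\,\partial Q(w)\in\hat\partial\sigma(w)$ by Definition~\ref{def:sub}. Since $d(p,\cdot)$ is $1$-Lipschitz, $\|\partial Q(w)\|\le2d(p,w)$.
\end{proof}

\subsection{K-L property on Riemannian manifolds}\label{ss:kl}
\begin{definition}[see~\cite{ZSSC}]\label{def:kl}
A PLS function $\sigma$ is a \emph{K-L function} if the following holds at every $\bar p\in\dom\sigma$. There are a neighborhood $U$ of $\bar p$, a number $\eta\in(0,\infty]$, and a continuous concave $\phi:[0,\eta)\to[0,\infty)$ with $\phi(0)=0$, of class $C^1$ with $\phi'>0$ on $(0,\eta)$, such that
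\[
\phi'(\sigma(p)-\sigma(\bar p))\,\dist(0,\partial\sigma(p))\ge1
\]
whenever $p\in U$ and $0<\sigma(p)-\sigma(\bar p)<\eta$.
\end{definition}

\section{Our Approach}\label{sec:approach}
We state the theorem, divide it into two propositions, and compare this route with the usual one. The proofs follow in Section~\ref{sec:proofs}.

\subsection{PALM on Hadamard manifolds}
Given $z^0=(x^0,y^0)$ and $\mu_1,\mu_2>1$, PALMR chooses
\begin{align}
x^{k+1}\in\argmin_{x\in\M_1}\ &f(x)+\langle\Exp_{x^k}^{-1}x,\partial_xh(x^k,y^k)\rangle\nonumber\\
&+\tfrac{c_k}{2}d^2(x^k,x),\label{eq:x}\\
y^{k+1}\in\argmin_{y\in\M_2}\ &g(y)+\langle\Exp_{y^k}^{-1}y,\partial_yh(x^{k+1},y^k)\rangle\nonumber\\
&+\tfrac{d_k}{2}d^2(y^k,y).\label{eq:y}
\end{align}
Here $c_k=\mu_1L_1(y^k)$ and $d_k=\mu_2L_2(x^{k+1})$, with $L_1,L_2$ as below.

\begin{assumption}\label{as:main}
The function in Eq.~\eqref{eq:problem} has these properties.
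\begin{itemize}
\item[(i)] $f$, $g$ and $\Psi$ are bounded below.
\item[(ii)] Each $h(\cdot,y)$ has $L_1(y)$-Lipschitz gradient, and each $h(x,\cdot)$ has $L_2(x)$-Lipschitz gradient. For some $\lambda_i^\pm>0$ and all $k$,
\[
\lambda_1^-\le L_1(y^k)\le\lambda_1^+,\qquad \lambda_2^-\le L_2(x^k)\le\lambda_2^+.
\]
\item[(iii)] For all bounded $A_i\subset\M_i$ there is $L>0$ such that, for $x,x'\in A_1$ and $y,y'\in A_2$,
\begin{align*}
\|\partial_xh(x,y)-\partial_xh(x,y')\|&\le L\,d(y,y'),\\
\|\partial_yh(x,y)-\partial_yh(x',y)\|&\le L\,d(x,x').
\end{align*}
\item[(iv)] $\Psi$ is a K-L function.
\end{itemize}
\end{assumption}

This is Assumption~1 of~\cite{ZSSC}, with one misprint corrected.\footnote{The last bound in (ii) is printed there as $\sup_kL_2(x^k)\ge\lambda_2^+$, although the accompanying text speaks of bounded constants, as in~\cite{BST}. The upper bound cannot be dropped. On $\R\times\R$ take $f=g=0$, $h=(x^2+y^2)/2$, $\mu_1=\mu_2=2$, $L_1=1$, $L_2(0)=1$, $L_2(x)=\max\{1,1/|x|\}$ for $x\ne0$, and $z^0=(1,1)$. Then $x^k=2^{-k}$ and $y^{k+1}=(1-2^{-k-2})y^k$. Hence $\lim y^k\ge1/2$, and the limit is not critical.} We will not need the second inequality in (iii). The bounds in (ii) enter through the positive constants
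\[
\alpha:=\tfrac12\min_i(\mu_i-1)\lambda_i^-,\qquad \beta:=\tfrac12\max_i(\mu_i+1)\lambda_i^+.
\]

\begin{theorem}[{\cite[Theorem 1]{ZSSC}}]\label{thm:main}
Let $z^k=(x^k,y^k)$ be PALMR iterates, under Assumption~\ref{as:main}. Unless $\{d(z^0,z^k)\}$ is unbounded,
\begin{itemize}
\item[1)] $\sum_kd(x^k,x^{k+1})<\infty$ and $\sum_kd(y^k,y^{k+1})<\infty$;
\item[2)] $z^k$ converges to a critical point of $\Psi$.
\end{itemize}
\end{theorem}

\subsection{From alternating steps to a single inequality}
The first proposition does not involve the K-L property, and the second does not involve the algorithm.

\begin{proposition}\label{prop:star}
Suppose Assumption~\ref{as:main}(i)--(iii) holds and the PALMR iterates lie in a product $K=B_1\times B_2$ of closed balls. Then there are $a,b>0$ such that Eq.~\eqref{eq:star} holds for all $k$ and all $z\in K$.
\end{proposition}

\begin{proposition}\label{prop:conv}
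Let $\Psi$ be a K-L function on a Hadamard manifold, $K$ a compact set, and $a,b>0$. Let $\{z^k\}\subset K\cap\dom\Psi$ satisfy Eq.~\eqref{eq:star} for all $k$ and all $z\in K$, and have a cluster point $z^*$ in the interior of $K$. Then $\sum_kd(z^k,z^{k+1})<\infty$, $z^k\to z^*$, and $0\in\hat\partial\Psi(z^*)$.
\end{proposition}

Because only values of the subproblems are used, small errors in those values do no harm.

\begin{corollary}\label{cor:inexact}
Let $0\le\varepsilon<\alpha$. Theorem~\ref{thm:main} remains true if $x^{k+1}$ and $y^{k+1}$ attain the minimal values in Eqs.~\eqref{eq:x} and~\eqref{eq:y} only to within $\varepsilon d^2(x^k,x^{k+1})$ and $\varepsilon d^2(y^k,y^{k+1})$, respectively.
\end{corollary}

\subsection{Connections to existing works}
Table~\ref{tab:compare} shows what becomes of each part of the standard scheme. The price of these savings is one auxiliary point and one case distinction. The main saving is the subgradient bound at the iterates, on which we give two examples. Neither is used in the proofs.

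\begin{table}[!t]
\caption{Parts of the standard proof and their replacements.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.52\columnwidth}|p{0.35\columnwidth}|}
\hline
Standard scheme~\cite{BST,HW} & This paper\\
\hline\hline
Sufficient decrease & \eqref{eq:star} at $z=z^k$\\
\hline
Value of $\Psi$ at a cluster point & \eqref{eq:star} in the limit\\
\hline
Criticality, by closedness of $\partial\Psi$ & The same limit\\
\hline
Subgradient bound, by first-order conditions, subdifferential calculus and, on manifolds, transport estimates & \eqref{eq:star} at a proximal point, and Lemma~\ref{lem:fermat}\\
\hline
Uniformized K-L inequality on the set of cluster points & K-L inequality at one cluster point\\
\hline
Recursion linking consecutive steps & Each step bounded alone\\
\hline
\end{tabular}
\end{table}

\begin{example}
The Euclidean subgradient formula of~\cite{BST} does not carry over by parallel transport alone. In the hyperbolic plane, let $t=d(p,x)>0$ and let $u\in T_p\M$ be orthogonal to $\Exp_p^{-1}x$. The differential of $\Exp_p$ stretches this direction by $\sinh(t)/t$. The gradient of $\langle\Exp_p^{-1}(\cdot),u\rangle$ at $x$ is therefore $(t/\sinh t)P_{px}u$, which differs from $P_{px}u$ when $u\neq0$. A proof that differentiates Eq.~\eqref{eq:x} has to bound such discrepancies. In our proof they never arise.
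\end{example}

\begin{example}
Eq.~\eqref{eq:star} does not imply the usual bound $\dist(0,\partial\Psi(z^{k+1}))\le C\,d(z^k,z^{k+1})$. On $\R\times\R$ take $f=g=|\cdot|$, $h=0$, $L_i=1$ and $\mu_i=2$, so that $\alpha=1/2$. Let $y^k=0$, $x^0=1/2$ and $x^{k+1}=(x^k)^2/8$. The minimal value in Eq.~\eqref{eq:x} is $(x^k)^2$, and $x^{k+1}$ misses it by at most $x^{k+1}\le\frac14(x^k-x^{k+1})^2$. Thus Corollary~\ref{cor:inexact} applies, and its proof gives Eq.~\eqref{eq:star}. Yet $\dist(0,\partial\Psi(z^k))=1$ for all $k$, while the steps tend to zero.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:star}}
Let $m(x)$ be the objective of Eq.~\eqref{eq:x} plus the constant $h(x^k,y^k)$, and put $F=f+h(\cdot,y^k)$. By Eq.~\eqref{eq:taylor} and Assumption~\ref{as:main}(ii),
\[
F+\alpha\,d^2(x^k,\cdot)\le m\le F+\beta\,d^2(x^k,\cdot).
\]
Fix $z=(x,y)\in K$. From $m(x^{k+1})\le m(x)$ we get
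\begin{multline}\label{eq:bx}
f(x^{k+1})+h(x^{k+1},y^k)+\alpha\,d^2(x^k,x^{k+1})\\
\le f(x)+h(x,y^k)+\beta\,d^2(x^k,x).
\end{multline}
In the same way, Eq.~\eqref{eq:y} gives
\begin{multline}\label{eq:by}
g(y^{k+1})+h(x^{k+1},y^{k+1})+\alpha\,d^2(y^k,y^{k+1})\\
\le g(y)+h(x^{k+1},y)+\beta\,d^2(y^k,y).
\end{multline}
Write $s=d(z^k,z^{k+1})$, $t=d(z^k,z)$ and $u=h(\cdot,y^k)-h(\cdot,y)$. The sum of Eqs.~\eqref{eq:bx} and~\eqref{eq:by} reads
\[
\Psi(z^{k+1})+\alpha s^2\le\Psi(z)+\beta t^2+u(x)-u(x^{k+1}).
\]
The geodesic segments with both ends in $B_1$ lie in one bounded set $A_1$. Let $L$ be the constant of Assumption~\ref{as:main}(iii) for $A_1\times B_2$. Then $\|\partial u\|\le Lt$ on the segment from $x^{k+1}$ to $x$, whose length is at most $s+t$. Hence
\[
u(x)-u(x^{k+1})\le Lt(s+t)\le\frac\alpha2s^2+\Big(L+\frac{L^2}{2\alpha}\Big)t^2.
\]
This proves Eq.~\eqref{eq:star} with $a=\alpha/2$ and $b=\beta+L+L^2/(2\alpha)$.\qed

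\subsection{Proof of Proposition~\ref{prop:conv}}
\emph{Step 1: descent and criticality.} Put $r_k=\Psi(z^k)$. Taking $z=z^k$ in Eq.~\eqref{eq:star} gives
\begin{equation}\label{eq:descent}
a\,d^2(z^k,z^{k+1})\le r_k-r_{k+1}.
\end{equation}
A PLS function is bounded below on a compact set, so $r_k$ decreases to a finite limit. Subtracting a constant from $\Psi$, we may assume that this limit is $0$. Along a subsequence tending to $z^*$, lower semicontinuity and Eq.~\eqref{eq:star} yield
\[
\Psi(z^*)\le0\le\Psi(z)+b\,d^2(z^*,z)\qquad(z\in K).
\]
Thus $\Psi(z^*)=0$, and $z^*$ minimizes $\Psi+b\,d^2(z^*,\cdot)$ on $K$. By Lemma~\ref{lem:fermat}, $0\in\hat\partial\Psi(z^*)$.

\smallskip
\emph{Step 2: the length of one step.} Take $U,\eta,\phi$ from Definition~\ref{def:kl} at $z^*$, and $\rho>0$ such that the open ball $B(z^*,2\rho)$ lies in $U\cap K$. After discarding finitely many terms, $r_k<\min\{\eta,b\rho^2\}$ for all $k$. The function
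\[
\Phi(r):=\frac{8\sqrt b\,\phi(r/2)+4\sqrt r}{\sqrt a}\qquad(0\le r<\eta)
\]
is continuous, concave and nonnegative, with $\Phi(0)=0$ (compare~\cite{Yang}). We claim that if $d(z^k,z^*)<\rho$, then
\begin{equation}\label{eq:length}
d(z^k,z^{k+1})\le\Phi(r_k)-\Phi(r_{k+1}).
\end{equation}

Write $r=r_k$ and $\delta=r_k-r_{k+1}$. If $\delta=0$, both sides vanish by Eq.~\eqref{eq:descent}. Otherwise $0<\delta\le r$, and it suffices to show
\begin{equation}\label{eq:key}
\sqrt{a\delta}\,\Phi'(r)=4\sqrt{b\delta}\,\phi'(r/2)+2\sqrt{\delta/r}\ge1,
\end{equation}
because Eqs.~\eqref{eq:descent} and~\eqref{eq:key} and concavity then give
\[
d(z^k,z^{k+1})\le\sqrt{\delta/a}\le\delta\,\Phi'(r)\le\Phi(r)-\Phi(r-\delta).
\]

If $\delta\ge r/4$, the second term in Eq.~\eqref{eq:key} is at least $1$. Suppose $\delta<r/4$. Let $w$ minimize the lower semicontinuous function $\Psi+2b\,d^2(z^k,\cdot)$ on the compact set $K$, and put $t=d(z^k,w)$. Comparing $w$ with $z^k$, and taking $z=w$ in Eq.~\eqref{eq:star}, we find
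\[
\Psi(w)+2bt^2\le r,\qquad r-\delta\le\Psi(w)+bt^2.
\]
Consequently
\[
bt^2\le\delta,\qquad r/2<r-2\delta\le\Psi(w)\le r<\eta.
\]
As $\delta<b\rho^2$, we have $t<\rho$, so $w\in B(z^*,2\rho)$. Both the K-L inequality and Lemma~\ref{lem:fermat} therefore apply at $w$. Since $\phi'$ is nonincreasing, they give
\[
1\le\phi'(\Psi(w))\cdot4bt\le4\sqrt{b\delta}\,\phi'(r/2).
\]
This proves Eq.~\eqref{eq:key}, and with it the claim.

\smallskip
\emph{Step 3: convergence.} Let $E_k=d(z^k,z^*)+\Phi(r_k)$. By Eq.~\eqref{eq:length} and the triangle inequality, $E_k<\rho$ implies $E_{k+1}\le E_k$. A subsequence of $E_k$ tends to $0$, so $E_k$ is eventually nonincreasing and tends to $0$. Hence $z^k\to z^*$, and Eq.~\eqref{eq:length} holds for all large $k$. Summing it gives $\sum_{j\ge k}d(z^j,z^{j+1})\le\Phi(r_k)$ for those $k$.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:inexact}}
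If $\{z^k\}$ is bounded, choose a product $K$ of closed balls whose interior contains the closure of the sequence. Then $K$ is compact and the sequence has a cluster point in its interior. Since $f$ and $g$ are proper, the minimal values in Eqs.~\eqref{eq:x} and~\eqref{eq:y} are not $+\infty$, so $z^k\in\dom\Psi$ for $k\ge1$. Propositions~\ref{prop:star} and~\ref{prop:conv} now apply to $\{z^k\}_{k\ge1}$. Assertion 1) follows because each block moves by at most $d(z^k,z^{k+1})$, and assertion 2) because $\hat\partial\Psi\subset\partial\Psi$.

For Corollary~\ref{cor:inexact}, Eqs.~\eqref{eq:bx} and~\eqref{eq:by} hold with $\alpha-\varepsilon>0$ in place of $\alpha$, and the rest of the argument is unchanged.\qed

\section{Conclusion and Future Work}
Under the hypotheses of~\cite{ZSSC}, the convergence of bounded PALMR sequences follows from one comparison between a sweep and a proximal step. Apart from compactness, the geometry is used only to integrate along geodesics and to differentiate the squared distance. Our results concern the generic iteration of Eqs.~\eqref{eq:x} and~\eqref{eq:y}, with exact gradients. The regression implementation in~\cite{ZSSC} approximates these gradients by parallel transport, and it would be useful to know when such an approximation preserves Eq.~\eqref{eq:star}.

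\end{document}
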